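# Universality of Convex Penalized Regression through Concentration of Quadratic Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalties that encode groups or hierarchies, such as the Composite Absolute Penalties (CAP) of Zhao, Rocha and Yu (2006), are tuned through their degrees of freedom and judged by their error on new observations. When the number of features is comparable to the sample size, a precise theory links these quantities for Gaussian features. The features these penalties were designed for, however, are dummy variables and interactions, which are neither Gaussian nor independent.

We determine which designs the Gaussian theory applies to. Suppose the observations are independent and identically distributed, the number of features is at most proportional to the sample size, and squared linear forms of the features are uniformly integrable. We prove that three statements are equivalent. The first is that quadratic forms in the feature vector concentrate, which is the classical condition for the Marchenko–Pastur law. The second is that every convex penalized least squares estimate with bounded error that does not interpolate behaves as it would with Gaussian features. The third is that, for every convex penalty, training error, degrees of freedom and prediction error satisfy the identity behind generalized cross-validation. The penalty need not be separable, smooth or strongly convex. Linear forms of the features need not be approximately normal, and the linear model need not be correct.

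For hierarchical ANOVA designs, the three statements hold if and only if each factor appears in a number of terms that is negligible relative to the sample size. The condition on quadratic forms also makes the Gaussian threshold for stable recovery valid for every convex penalty.

## 1 Introduction

Convex penalties are a flexible way of bringing structural information into a regression. Zhao et al. (2006) showed that sums of norms over overlapping groups can make interactions enter a model after their main effects. They derived degrees of freedom for some of these penalties, and found in simulations that a corrected AIC built on this count gave model errors comparable to those of an oracle. They also found that the estimates could use many variables and few degrees of freedom. This raises two questions. What governs the error of a structured estimate when the number of features $p$ is comparable to the sample size $n$? And when do its degrees of freedom reveal that error?

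For Gaussian features much is known. The error is described by a few scalar equations (Bayati and Montanari, 2012; Thrampoulidis et al., 2018), and the sample size needed for recovery is the statistical dimension of a cone (Amelunxen et al., 2014). Generalized cross-validation (GCV; Craven and Wahba, 1979) estimates the prediction error of least squares (Leeb, 2008) and of the Lasso (Miolane and Montanari, 2021). Bellec (2023) extended this to general convex penalties when the penalty is strongly convex or $p/n$ stays below one. He left open both the removal of these restrictions and the case of non-Gaussian designs.

The main contribution of this paper is a necessary and sufficient condition on the design under which the Gaussian theory holds for all convex penalties at once. The condition is that quadratic forms in the feature vector concentrate.

That Gaussian predictions hold more widely was observed by Donoho and Tanner (2009). For matrices with independent entries, it was proved in various forms by Korada and Montanari (2011), Bayati et al. (2015) and Han and Shen (2023), and for general convex sets by Oymak and Tropp (2018). Patil et al. (2021) treat GCV for ridge regression with linear transforms of such designs. For dependent entries, Abbasi et al. (2019), Hu and Lu (2023) and Lahiry and Sur (2024) cover particular classes of designs and penalties, mostly separable ones.

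The closest general result is that of Montanari and Saeed (2022). They allow general losses, but require sub-Gaussian features whose projections are asymptotically normal in every direction of the parameter set. This fails for interactions. If $W_1,\dots,W_d$ are independent standard normal variables, neither $W_1W_2$ nor the normalized sum of all pairwise products is close to normal. Such directions can break universality for general losses (Wen et al., 2025). We show that they are harmless for the squared error loss, whatever the penalty.

Concentration of quadratic forms is familiar in random matrix theory. It implies the Marchenko–Pastur law (Bai and Zhou, 2008; Pajor and Pastur, 2009), and is necessary for that law to hold for all projections of the features (Yaskov, 2016). In regression terms, those results concern quadratic penalties. Our result says that a design which behaves like a Gaussian one for ordinary least squares on subspaces does so for every convex penalty.

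The key idea concerns the effect of adding one observation. For a quadratic penalty, this effect is a quadratic form in the new feature vector, with a matrix that is independent of it. For a nonsmooth penalty, the matrix changes as the new observation moves the estimate, and independence is lost. We add a small ridge penalty centered at a random Gaussian point. The new observation then acts as a shift of that center by a bounded number of standard deviations. Such a shift cannot turn a rare event into a likely one, so the quadratic form concentrates along the whole move.

The surrounding tools are known. We use the leave-one-out analysis of El Karoui et al. (2013) and Lindeberg's replacement method as in Korada and Montanari (2011). Vanishing random perturbations are a standard device for spin glasses (Panchenko, 2013).

The rest of the paper proceeds as follows. Section 2 states the main theorem and explains its mechanism. Section 3 characterizes the ANOVA designs to which it applies. Section 4 treats the choice of the regularization parameter, and Section 5 the threshold for recovery. Section 6 is a discussion. Proofs are in the appendices.

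## 2 Universality for Convex Penalties

In this section we define the model and the two conditions on the design. We then state the equivalence and describe the two results on which it rests.

### 2.1 Definitions

For each $n$ we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $X\in\mathbb R^p$. All parameters may depend on $n$, and $p\le\kappa n$ for a fixed $\kappa\ge1$. The matrix $\Sigma=E\,XX'$ is invertible. We write $Z=\Sigma^{-1/2}X$, $\|b\|_\Sigma^2=b'\Sigma b$, and $|\cdot|$ for the Euclidean norm. The response is

$$Y=X'\beta+\xi+\sigma\varepsilon,\qquad E\,X\xi=0, \tag{1}$$

where $\sigma>0$ and $\varepsilon\sim N(0,1)$ is independent of $(X,\xi)$. The term $\xi$ collects whatever the linear model omits, and may depend on $X$.

The estimate is any measurable choice of

$$\hat\beta\in\arg\min_b\ \frac12\sum_{i=1}^n(Y_i-X_i'b)^2+T(b). \tag{2}$$

The penalty $T$ is any closed proper convex function for which the minimum is attained for all data. It includes the regularization parameter, and may take the value $+\infty$. The fitted values are unique and are a 1-Lipschitz function of the responses. Define

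$$\mathrm{RSS}=\sum_i(Y_i-X_i'\hat\beta)^2,\qquad \widehat{\mathrm{df}}=\sum_i\frac{\partial (X_i'\hat\beta)}{\partial Y_i},$$

$$\mathrm{ME}=\|\hat\beta-\beta\|_\Sigma^2,\qquad \mathrm{PE}=\sigma^2+E\xi^2+\mathrm{ME}.$$

Here ME is the model error and PE is the mean squared error on a new observation. The quantity $\widehat{\mathrm{df}}\in[0,n]$ is Stein's unbiased estimate of the degrees of freedom. Zhao et al. (2006) computed it for nonoverlapping $L_\infty$ groups, and Vaiter et al. (2017) give formulas for a wide class of penalties.

We use two conditions.

**(U)** The variables $(u'Z)^2$, over all $n$ and all unit vectors $u$, are uniformly integrable, and so are the variables $\xi^2/\sigma^2$.

**(Q)** As $n\to\infty$,
$$\zeta_n:=\frac1n\sup_{0\preceq A\preceq I}E\,|Z'AZ-\operatorname{tr}A|\longrightarrow0 .$$

Condition (U) is assumed throughout. A uniform bound on fourth moments is sufficient for it.

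The *Gaussian counterpart* of (1) replaces $(X,\xi)$ by a centered Gaussian vector with the same second moments. Quantities computed from an independent sample of the counterpart carry a star. A *problem* is a sequence of choices of $(\beta,\xi,\sigma,T)$. It is *regular* if, for some constants $K,c>0$,

$$P\big(\mathrm{ME}^*\le K\sigma^2,\ \mathrm{RSS}^*\ge cn\sigma^2\big)\to1 .$$

Regularity says that the estimate has bounded error and does not interpolate. It refers to the Gaussian design only, and it permits $p>n$. It is automatic when $\limsup p/n<1$, $T$ is smallest at zero and $\|\beta\|_\Sigma=O(\sigma)$.

### 2.2 The main result

**Theorem 1** *Fix a sequence of designs satisfying (U) and $p\le\kappa n$. The following are equivalent.*

*(a) Condition (Q) holds.*

*(b) For every regular problem, and every sequence of functions $\varphi_n:\mathbb R^p\to\mathbb R$ that are 1-Lipschitz for $\|\cdot\|_\Sigma$, the quantities*
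$$\frac{\varphi_n(\hat\beta)-\varphi_n(\hat\beta^*)}{\sigma},\qquad \frac{\mathrm{RSS}-\mathrm{RSS}^*}{n\sigma^2},\qquad \frac{\widehat{\mathrm{df}}-\widehat{\mathrm{df}}^*}{n}$$
*tend to zero in probability.*

*(c) For every problem and all $K,\eta>0$,*
$$P\left(\mathrm{ME}\le K\sigma^2\ \text{ and }\ \left|\frac{\mathrm{RSS}}n-\Big(1-\frac{\widehat{\mathrm{df}}}n\Big)^2\mathrm{PE}\right|>\eta\sigma^2\right)\to0. \tag{3}$$

Statement (b) concerns the whole estimate. It implies that the laws of $\hat\beta/\sigma$ and $\hat\beta^*/\sigma$ merge in the bounded Lipschitz metric of $\|\cdot\|_\Sigma$. Taking $\varphi_n(b)=\|b-\beta\|_\Sigma$ gives universality of the model error. Statement (c) makes no reference to a Gaussian design.

### 2.3 An interpretation through a single observation

Put $h=\Sigma^{1/2}(b-\beta)/\sigma$ and $e_i=\xi_i/\sigma+\varepsilon_i$. After division by $n\sigma^2$, the objective in (2) becomes

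$$L(h)=\frac1{2n}\sum_{i=1}^n(e_i-Z_i'h)^2+F(h), \tag{4}$$

with $F$ closed, proper and convex. Let $G\sim N(0,I_p)$ be independent of the data, let $\Gamma=G/\sqrt n$, and add the term $\frac\mu2|h-\Gamma|^2$ for a small $\mu>0$. The minimizer, multiplied by $\sqrt n$, is then a proximal map evaluated at $G$. A new observation with residual $r$ moves the argument of this map from $G$ to $G+(r/\mu)Z/\sqrt n$.

The next lemma says that the response of the map along such a line is linear, with a slope that depends on neither $Z$ nor its law.

**Lemma 1** *Assume (Q). Let $\Phi$ be the proximal map of a closed proper convex function on $\mathbb R^p$. Let $v=Z/\sqrt n$ be independent of $G$, and put $q=n^{-1}E\operatorname{div}\Phi(G)$. For every fixed $t_0$,*
$$\sup_{|t|\le t_0}\big|v'\big(\Phi(G+tv)-\Phi(G)\big)-qt\big|\to0$$
*in probability, uniformly in $\Phi$.*

It follows that the residual of an observation after fitting is nearly a fixed multiple of its residual before fitting. The minimum of the objective therefore increases by a multiple of a squared residual. The mean of that increase involves second moments only.

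Let $\mathcal F_R$ be the set of closed proper convex functions that equal $+\infty$ outside the ball $B_R=\{|h|\le R\}$. Let $V(F)$ be the minimum of (4).

**Theorem 2** *Assume (U) and (Q). Let the error $e$ in (4) be any variable with $E\,Ze=0$ and $e^2$ uniformly integrable, possibly zero. Let $V^*$ be defined with a centered Gaussian $(Z,e)$ having the same second moments. For every $R$,*
$$\sup_{F\in\mathcal F_R}E\,\big|V(F)-E\,V^*(F)\big|\to0 .$$

## 3 Designs for Grouped and Hierarchical Selection

We now check the conditions for the designs that motivated CAP. Let $W_1,\dots,W_d$ be independent factors, categorical or continuous. Factor $j$ is represented by $\ell_j$ centered orthonormal contrasts $f_{j1}(W_j),\dots,f_{j\ell_j}(W_j)$, where $1\le\ell_j\le\ell$. Each contrast has fourth moment at most $B$.

Let $\mathcal H$ be a family of subsets of $\{1,\dots,d\}$ of size at most $k_0$, closed under taking subsets. The features are all products

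$$\prod_{j\in S}f_{jl_j}(W_j),\qquad S\in\mathcal H,\quad 1\le l_j\le \ell_j .$$

The constants $\ell$, $B$ and $k_0$ are fixed. An invertible linear recoding, such as dummy coding, only rotates $Z$ and affects neither condition. Let $p_j$ be the number of features that involve factor $j$.

**Theorem 3** *These designs satisfy the condition on $Z$ in (U). When $p\le\kappa n$, they satisfy (Q) if and only if $\max_jp_j/n\to0$.*

The model with all main effects and all pairwise interactions has $p$ of order $d^2$ and $p_j$ of order $d$. Statements (b) and (c) therefore hold for it. In particular they hold for the hierarchical CAP penalties

$$T(b)=\lambda\sum_{S\in\mathcal H}\big\|(b_{S'})_{S'\supseteq S}\big\|_{\gamma},\qquad 1\le\gamma\le\infty .$$

A model in which one treatment interacts with order $n$ covariates lies on the other side. For that design, (b) and (c) fail for some convex penalty. The proof of Theorem 1 shows that ordinary least squares on a suitable subspace is already a counterexample.

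## 4 Choosing the Regularization Parameter

Identity (3) identifies the criterion that should be built from the degrees of freedom:

$$\mathrm{GCV}=\frac{\mathrm{RSS}/n}{(1-\widehat{\mathrm{df}}/n)^2}.$$

**Corollary 1** *Assume (U) and (Q). Consider a fixed number of penalties, each giving a regular problem. Then $\mathrm{GCV}=\mathrm{PE}+o_P(\sigma^2)$ for each of them. The penalty with the smallest GCV has model error within $o_P(\sigma^2)$ of the best.*

The candidates may differ in their regularization parameters, their groups or their group norms. Neither $\sigma$ nor $\Sigma$ has to be known, and no refitting is needed.

The corollary also describes the corrected AIC. With $x=\widehat{\mathrm{df}}/n$,

$$\mathrm{AIC}_C=\log\frac{\mathrm{RSS}}n+\frac{n+\widehat{\mathrm{df}}}{n-\widehat{\mathrm{df}}-2}=1+\log\mathrm{PE}+g(x)+o_P(1),$$

where $g(x)=2x/(1-x)+2\log(1-x)$. This function is nonnegative and increasing, and $g(x)=x^2+O(x^3)$ near zero.

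The choice made by $\mathrm{AIC}_C$ thus has prediction error within a factor $e^{g(x)}+o_P(1)$ of the best, where $x$ belongs to the best candidate. The loss depends on the degrees of freedom and not on the number of selected variables. This is consistent with the simulations of Zhao et al. (2006).

## 5 The Threshold for Stable Recovery

For a closed convex cone $\mathcal C\ne\{0\}$, let

$$s_n=\min\Big\{\Big(\frac1n\sum_i(X_i'b)^2\Big)^{1/2}:\ b\in\mathcal C,\ \|b\|_\Sigma=1\Big\}.$$

Suppose $\mathcal C$ is the closed descent cone of $T$ at $\beta$. Then least squares under the constraint $T(b)\le T(\beta)$ has $\|\hat\beta-\beta\|_\Sigma$ at most $2/s_n$ times the root mean square of the errors. In particular, $s_n>0$ gives exact recovery from noiseless data.

The statistical dimension $\delta(\cdot)$ of a cone is the mean squared length of the projection of $G$ on it. Let $\delta_n=\delta(\Sigma^{1/2}\mathcal C)$.

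**Theorem 4** *Assume (U), (Q) and $p\le\kappa n$, and take any sequence of nonzero closed convex cones.*

- *If $\limsup\delta_n/n<1$, then $P(s_n\ge c)\to1$ for some $c>0$.*
- *If $\liminf\delta_n/n>1$, then $s_n\to0$ in probability.*

The threshold for stable recovery is therefore the one found for Gaussian matrices by Amelunxen et al. (2014), and for independent entries by Oymak and Tropp (2018).

## 6 Discussion

For the squared error loss, the penalty creates no new obstacle to universality. Groups, hierarchies and kinks may be arbitrarily complicated. What matters is a property of the design that can be checked on quadratic forms. The same property decides whether degrees of freedom convert training error into prediction error.

The results have limits. They are asymptotic and require $p=O(n)$. Their accuracy is $o(\sigma^2)$, so they are most informative when the model error is of the order of the noise variance. Statement (b) covers the degrees of freedom and Lipschitz functions of the estimate, but not its exact zero pattern. Corollary 1 concerns finitely many candidates rather than a whole path.

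Lemma 1 does not involve the loss. For other convex losses, the mean increase of the objective depends on the laws of individual projections and not only on their variances. Describing the resulting limits is a natural next step.

## A Appendix: Adding One Observation

We work with (4), so that $\sigma=1$. A term $o(1)$ tends to zero uniformly over $\mathcal F_R$, with $R$ and $\mu\in(0,1]$ fixed. Constants $C$ do not depend on $n$, $\mu$ or $F$. Gaussian designs satisfy (U) and (Q), so every statement below also applies to the counterpart.

We use the Gaussian Poincaré, Efron–Stein, Hoeffding, bounded differences, symmetrization, contraction and Sudakov inequalities in their standard forms (Boucheron et al., 2013). We also use Stein's identities (Stein, 1981; Bellec and Zhang, 2021). For a standard normal vector $G$ and a Lipschitz vector field $\phi$, they state that

$$E\,G'\phi(G)=E\operatorname{div}\phi(G),\qquad E\big(G'\phi(G)-\operatorname{div}\phi(G)\big)^2=E|\phi(G)|^2+E\operatorname{tr}\big(D\phi(G)^2\big). \tag{5}$$

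By (U), there is $M$ with $E[(u'Z)^2;\,|u'Z|>M]\le1/4$ for all unit $u$. Since $E(u'Z)^2=1$, this gives

$$P(|u'Z|\ge1/2)\ge c_0:=1/(2M^2)\qquad\text{for all unit }u. \tag{6}$$

**Proof of Lemma 1:** The Jacobian $J=D\Phi$ exists and satisfies $0\preceq J\preceq I$ almost everywhere. Set $J=0$ elsewhere. In particular $0\le q\le\kappa$.

We first show that $\operatorname{tr}J(G)$ concentrates. Put $\phi=\Phi-E\Phi(G)$. The Poincaré inequality gives $E|\phi(G)|^2\le p$ and

$$\operatorname{Var}(G'\phi(G))\le E|\phi(G)+J(G)G|^2\le4p .$$

By (5), $E(G'\phi(G)-\operatorname{tr}J(G))^2\le2p$. Hence $\operatorname{tr}J(G)$ has standard deviation at most $4\sqrt p$.

Let $\Delta(u,v)=|v'J(u)v-q|$. Applying (Q) conditionally on $G$,

$$E\,\Delta(G,v)\le\zeta_n':=\zeta_n+4\sqrt p/n\to0 .$$

The event $\mathcal B=\{|v|^2\le\kappa+1\}$ has probability at least $1-\zeta_n$, and $\Delta\le\kappa+1$ on it. Condition on $v$, change the mean of $G$, and apply the Cauchy–Schwarz inequality. For every $s$,

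$$E[\Delta(G+sv,v);\mathcal B]=E\big[\Delta(G,v)\,e^{sG'v-s^2|v|^2/2};\mathcal B\big]\le\sqrt{(\kappa+1)\zeta_n'}\;e^{s^2(\kappa+1)/2}. \tag{7}$$

By Fubini's theorem, almost surely the Lipschitz function $s\mapsto v'\Phi(G+sv)$ has derivative $v'J(G+sv)v$ for almost every $s$. The supremum in the lemma is therefore at most $\int_{-t_0}^{t_0}\Delta(G+sv,v)\,ds$. Now integrate (7). □

**Lemma 2** *Assume (U) and (Q). Let $H\in\mathcal F_R$ be nonrandom, let $h^\mu$ minimize $H(h)+\frac\mu2|h-\Gamma|^2$, and put*
$$q=E\,\Gamma'h^\mu,\qquad m=\frac{\mu}{\mu+q}.$$
*Let $(Z,e)$ be as in Theorem 2 and independent of $\Gamma$, and put $a=e-Z'h^\mu$. Add $(e-Z'h)^2/(2n)$ to the objective. Let $r$ be the value of $e-Z'h$ at the new minimizer, and let $D$ be the increase in the minimum. Then, uniformly in $H$,*
$$E(r-ma)^2=o(1),\qquad n\,E D=\frac m2\big(Ee^2+E|h^\mu|^2\big)+o(1).$$

**Proof of Lemma 2:** Let $\Phi$ be the proximal map of $u\mapsto(n/\mu)H(u/\sqrt n)$. Then $\Phi(G)=\sqrt n\,h^\mu$. By (5), $q$ is the constant of Lemma 1.

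Give the new term a weight $w\in[0,1]$, and let $h_w$ and $r_w$ be the minimizer and its residual. With $v=Z/\sqrt n$, the optimality condition reads $\sqrt n\,h_w=\Phi(G+(wr_w/\mu)v)$. Hence

$$r_w=a-v'\big(\Phi(G+(wr_w/\mu)v)-\Phi(G)\big).$$

Since $\Phi$ is monotone, $r_w$ lies between $0$ and $a$. Since $|h^\mu|\le R$ and $h^\mu$ is independent of $Z$, the variables $a^2$ are uniformly integrable. In particular $a$ is bounded in probability, and Lemma 1 gives

$$\sup_{0\le w\le1}\Big|r_w-\frac a{1+wq/\mu}\Big|\to0$$

in probability. The left side is at most $|a|$, so it also tends to zero in $L^2$. Taking $w=1$ proves the first claim.

The minimum is concave in $w$, with supergradient $r_w^2/(2n)$. Thus $nD=\frac12\int_0^1r_w^2\,dw$. The second claim follows from $\int_0^1(1+wq/\mu)^{-2}dw=m$ and $Ea^2=Ee^2+E|h^\mu|^2$. □

**Proof of Theorem 2:** Let $V_\mu$ be the minimum of $L(h)+\frac\mu2|h-\Gamma|^2$. Replace the observations by Gaussian ones, one at a time. At each step, condition on the other $n-1$ observations. Their loss terms together with $F$ form a function $H\in\mathcal F_R$.

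By Lemma 2, the two versions of the remaining observation increase the expected minimum by the same amount, up to $o(1)/n$. Summing over the steps gives $EV_\mu-EV_\mu^*=o(1)$. We also have $0\le V_\mu-V\le\mu(R^2+|\Gamma|^2)$ and $E|\Gamma|^2\le\kappa$. Since $\mu$ is arbitrary, $EV-EV^*=o(1)$.

It remains to show that $V$ concentrates. Let $V^{(i)}$ be the minimum with term $i$ deleted, and put $D_i=n(V-V^{(i)})$. Then $0\le D_i\le\frac12(e_i-Z_i'h)^2$ for any minimizer $h$ of the deleted problem. Hence the $D_i$ are uniformly integrable. With $E_i$ denoting expectation given the first $i$ observations,

$$V-EV=\frac1n\sum_i(E_i-E_{i-1})D_i .$$

Truncate $D_i$ at a level $t$ and use the orthogonality of martingale differences. This gives

$$E|V-EV|\le t/\sqrt n+2\max_iE(D_i-t)_+ .$$

Let $n\to\infty$ and then $t\to\infty$. □

## B Appendix: Proofs of the Remaining Results

In Lemmas 3 and 4 we assume (U) and (Q), with $F\in\mathcal F_R$ and $e=\xi+\varepsilon$. Let $r\in\mathbb R^n$ be the residual vector at a minimizer of $L$, and put $\rho^2=|r|^2/n$. Comparison with a minimizer of $F$ gives $E\rho^2\le Ee^2+R^2\le C$.

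Let $h^\mu$ minimize $L(h)+\frac\mu2|h-\Gamma|^2$, with residual vector $r^\mu$. Let $q$ and $m$ be as in Lemma 2 for $H=L$. They are now functions of the sample.

For any minimizer $\hat h$ of $L$, convexity of $F$ gives

$$L(h)-L(\hat h)\ge\frac1{2n}\sum_i\big(Z_i'(h-\hat h)\big)^2. \tag{8}$$

Since $L(h^\mu)-L(\hat h)\le\mu(R^2+|\Gamma|^2)$, it follows that

$$E|r-r^\mu|^2/n\le C\mu. \tag{9}$$

Call a statistic $S$ *determined* if $E|S-ES^*|=o(1)$.

**Lemma 3** *The statistics $\rho^2$, $\varepsilon'r/n$ and $q$ are determined. So is $\varphi(h^\mu)$, uniformly over 1-Lipschitz functions $\varphi$.*

**Proof of Lemma 3:** We approximate each statistic by a difference quotient of minima, apply Theorem 2, and then let the step $s\in(0,1)$ tend to zero.

Multiplying the loss by $1+s$ changes the minimum to $(1+s)V(F/(1+s))$. By (8), the increase lies between $s\rho^2/2-s^2\rho^2/2$ and $s\rho^2/2$. This handles $\rho^2$.

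As a function of the error vector, $nV$ is convex with the 1-Lipschitz gradient $r$. Replacing each $e_i$ by $e_i+s\varepsilon_i$ therefore changes $V$ by $s\varepsilon'r/n$, up to an error of at most $s^2|\varepsilon|^2/(2n)$. This handles $\varepsilon'r/n$.

For a 1-Lipschitz $\varphi$, put $\varphi_s(h)=\sup_u\{\varphi(u)-|h-u|^2/(2s)\}$. This function is 1-Lipschitz and satisfies $0\le\varphi_s-\varphi\le s/2$. Moreover, $\varphi_s(h)+|h|^2/(2s)$ is convex. For fixed $\Gamma$, both

$$F_0=F+\tfrac\mu2|\cdot-\Gamma|^2\qquad\text{and}\qquad F_1=F_0+\mu s\,\varphi_s$$

therefore belong to $\mathcal F_R$. The objective with $F_0$ is $\mu$-strongly convex, so

$$\varphi_s(h^\mu)-\frac s2\le\frac{V(F_1)-V(F_0)}{\mu s}\le\varphi_s(h^\mu).$$

Use the same $\Gamma$ for the counterpart. Theorem 2, applied conditionally on $\Gamma$, yields

$$E\Big[\,\big|\varphi(h^\mu)-E[\varphi(h^{\mu*})\mid\Gamma]\big|\ \Big|\ \Gamma\Big]=o(1), \tag{10}$$

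uniformly in $\Gamma$ and $\varphi$. The point $h^{\mu*}$ is a 1-Lipschitz function of $\Gamma$, so $E[\varphi(h^{\mu*})\mid\Gamma]$ has variance at most $1/n$. Thus $\varphi(h^\mu)$ is determined.

Finally, take $\varphi(h)=\Gamma'h/|\Gamma|$ in (10), multiply by $|\Gamma|$ and integrate over $\Gamma$. This shows that $q$ is determined. □

Define the nonrandom numbers

$$\bar m=\frac{\mu}{\mu+Eq^*},\qquad \bar\omega^2=Ee^2+E|h^{\mu*}|^2 .$$

By Lemma 3 and boundedness, both $m-\bar m$ and $Ee^2+|h^\mu|^2-\bar\omega^2$ tend to zero in $L^2$. Let $d_\mu$ be the largest distance from $h^\mu$ to a minimizer of $L$.

**Lemma 4** *We have*
$$E|\rho^2-\bar m^2\bar\omega^2|+E\Big|1-\frac{\widehat{\mathrm{df}}}n-\bar m\Big|+\bar m\,E d_\mu^2\le C\sqrt\mu+o(1).$$

**Proof of Lemma 4:** Let $h^{(1)}$ and $m^{(1)}$ be the versions of $h^\mu$ and $m$ with the first observation deleted. Lemma 2 gives

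$$r_1^\mu=m^{(1)}(e_1-Z_1'h^{(1)})+o(1)\quad\text{in }L^2 .$$

Proximal maps are nonexpansive, so $|h^\mu-h^{(1)}|\le|r_1^\mu||Z_1|/(n\mu)$. This tends to zero in probability, and the left side is at most $2R$. Consequently $h^\mu-h^{(1)}$ and $m-m^{(1)}$ tend to zero in $L^2$. Integrating over the first observation and using exchangeability,

$$E|r^\mu|^2/n=\bar m^2\bar\omega^2+o(1),\qquad E\,\varepsilon'r^\mu/n=\bar m+o(1).$$

By (9), the same formulas hold for $r$ up to $C\sqrt\mu$. By Lemma 3, $\rho^2$ and $\varepsilon'r/n$ concentrate around their means.

Given all $(Z_i,\xi_i)$, the vector $r$ is a 1-Lipschitz function of $\varepsilon$ with divergence $n-\widehat{\mathrm{df}}$. Hence (5) gives $E(\varepsilon'r-n+\widehat{\mathrm{df}})^2\le Cn$. This proves the bounds on the first two terms.

For the third term, add an independent observation $(Z_0,e_0)$, keeping the factor $1/(2n)$. The argument is a monotone form of the leaving-out-one lemma of Craven and Wahba (1979). Let $r_0$ and $r_0^\mu$ be the residuals of the new observation in the enlarged problems without and with the ridge term. Put $a^\mu=e_0-Z_0'h^\mu$.

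Inequality (9) also holds for the enlarged sample, so exchangeability gives $E(r_0-r_0^\mu)^2\le C\mu$. Together with Lemma 2, this yields

$$E|r_0-\bar ma^\mu|\le C\sqrt\mu+o(1). \tag{11}$$

Condition on the original sample and on $\Gamma$. Choose a minimizer $\hat h$ of $L$ at distance $d_\mu$ from $h^\mu$, and put $a=e_0-Z_0'\hat h$. If $h^+$ minimizes the enlarged problem, then $r_0Z_0/n\in\partial L(h^+)$, while $0\in\partial L(\hat h)$. Monotonicity of $\partial L$ gives $r_0(a-r_0)\ge0$, and hence $r_0a\ge0$. Therefore

$$|r_0-\bar ma^\mu|\ge\bar m|a^\mu|\qquad\text{whenever }a\,a^\mu<0 .$$

The last event occurs when $\varepsilon_0$ lies strictly between $Z_0'\hat h-\xi_0$ and $Z_0'h^\mu-\xi_0$. By (6) and Chebyshev's inequality, with probability at least $c_0/2$ these two points are at least $d_\mu/2$ apart and lie in a fixed bounded interval. The normal density is bounded below on that interval.

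Integrating over $\varepsilon_0$ shows that the conditional mean of $|r_0-\bar ma^\mu|$ is at least $\bar m\,d_\mu^2/C$. Now use (11). □

**Proof of Theorem 1, (a) implies (c):** Take $R=\sqrt K+1$. Let the *restricted problem* be (4) with the constraint $|h|\le R$ added. If it is infeasible, the event in (3) is empty.

Whenever $|\hat h|\le R$, the estimate also solves the restricted problem, and the two fits agree. Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. Hence the degrees of freedom also agree almost surely on this event.

For the restricted problem, every minimizer $h$ satisfies $\big||h|^2-|h^\mu|^2\big|\le2Rd_\mu$. Also $\bar m^2Ed_\mu\le(\bar mEd_\mu^2)^{1/2}$. Lemma 4 therefore gives

$$E\,\sup_h\Big|\rho^2-\Big(1-\frac{\widehat{\mathrm{df}}}n\Big)^2(Ee^2+|h|^2)\Big|\le C\mu^{1/4}+o(1),$$

where the supremum is over minimizers. The left side does not depend on $\mu$, so it tends to zero. □

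**Proof of Theorem 1, (a) implies (b):** Let $K$ and $c$ be the constants in the definition of regularity. Restrict both problems to $B_R$ with $R=\sqrt K+1$. With probability tending to one, $\hat h^*$ solves the restricted Gaussian problem, $|\hat h^*|\le R-1$ and $\rho^{*2}\ge c$.

Lemma 4 then gives $\bar m^2\bar\omega^2\ge c-C\sqrt\mu-o(1)$. Hence, for small $\mu$ and large $n$, $\bar m$ is bounded below by a positive constant that does not depend on $\mu$. A second use of Lemma 4 gives $Ed_\mu+Ed_\mu^*\le C\mu^{1/4}+o(1)$.

Let $h$ be any restricted minimizer for the actual design, and let $\varphi$ be 1-Lipschitz. On the event above,

$$|\varphi(h)-\varphi(\hat h^*)|\le d_\mu+d_\mu^*+|\varphi(h^\mu)-\varphi(h^{\mu*})| .$$

Apply Lemma 3 and let $\mu\to0$. The left side tends to zero in probability, simultaneously for all such $h$.

Taking $\varphi=|\cdot|$ shows that, with probability tending to one, all restricted minimizers lie in the interior of $B_R$. By convexity they are then exactly the unrestricted minimizers. This proves the claim about $\varphi_n$.

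As before, the fits and degrees of freedom of the restricted and unrestricted problems agree on this event. The other two claims follow from Lemma 4, whose centering constants are the same for both designs. □

The next proof and that of Theorem 4 use the small-ball method (Mendelson, 2015). Let $\chi(t)=\min(|t|,1)$. By (6), $E\chi(u'Z)\ge c_1:=c_0/2$ for unit $u$. For a subspace $\mathcal V$ of dimension $k$ and $N\to\infty$ observations, symmetrization, contraction and bounded differences give

$$\sup_{h\in\mathcal V,\ |h|\le\theta}\Big|\frac1N\sum_{i=1}^N\chi(Z_i'h)-E\chi(Z'h)\Big|\le4\theta\sqrt{k/N}+o_P(1). \tag{12}$$

This does not use (Q).

**Proof of Theorem 1, (b) or (c) implies (a):** We use the link between the risk of least squares and its leverages, as in Mourtada (2022).

Fix a small $\alpha\le1/2$ and any sequence of subspaces $\mathcal V$ of dimension $1\le k\le\alpha n$. Take $\beta=0$ and $\xi=0$, and let $F$ be zero on $\mathcal V$ and $+\infty$ elsewhere. Let $U_i\in\mathbb R^k$ be the projection of $Z_i$ on $\mathcal V$, and put

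$$S=\frac1n\sum_{i\ge2}U_iU_i',\qquad S_+=S+\frac1nU_1U_1',\qquad\tau=\frac k{n-k}.$$

If $\alpha$ is small enough, (12) shows that the event $\mathcal E=\{S\succeq c_2I\}$ has probability tending to one for some $c_2>0$. On $\mathcal E$ we have $\widehat{\mathrm{df}}=k$ and $\mathrm{RSS}/n=1-k/n+o_P(1)$.

Given a design in $\mathcal E$, ME has mean $\operatorname{tr}(S_+^{-1})/n$ and variance $2\operatorname{tr}(S_+^{-2})/n^2=O(1/n)$. By interlacing, $0\le\operatorname{tr}S^{-1}-\operatorname{tr}S_+^{-1}\le1/c_2$. Thus $\mathrm{ME}=\operatorname{tr}(S^{-1})/n+o_P(1)$, and the leading term is at most $1/c_2$.

If (c) holds, it follows that $\mathrm{ME}=\tau+o_P(1)$. The same reasoning applies to the Gaussian counterpart, for which (c) has been proved. So the problem is regular and $\mathrm{ME}^*=\tau+o_P(1)$, and (b) also gives $\mathrm{ME}=\tau+o_P(1)$. In either case,

$$E\big[\operatorname{tr}(S^{-1})/n;\ \mathcal E\big]=\tau+o(1).$$

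On $\mathcal E$ put $\Lambda=U_1'S^{-1}U_1/n$, so that $E[\Lambda;\mathcal E]=\tau+o(1)$. The leverage of the first observation is $\Lambda/(1+\Lambda)$. Leverages are exchangeable and sum to the rank, so

$$E[\Lambda/(1+\Lambda);\mathcal E]=k/n+o(1)=\tau/(1+\tau)+o(1).$$

Take expectations on $\mathcal E$ in the identity

$$\frac\tau{1+\tau}+\frac{\Lambda-\tau}{(1+\tau)^2}-\frac\Lambda{1+\Lambda}=\frac{(\Lambda-\tau)^2}{(1+\tau)^2(1+\Lambda)} .$$

The left side has mean $o(1)$. By the Cauchy–Schwarz inequality, $E[|\Lambda-\tau|;\mathcal E]\to0$.

Let $\lambda_j$ be the eigenvalues of $S$. We have $|\lambda^{-1}-1|=(\lambda+\lambda^{-1}-2)^{1/2}\lambda^{-1/2}$ and $E\operatorname{tr}S\le k$. Another use of Cauchy–Schwarz gives

$$E\Big[\Big|\Lambda-\frac{|U_1|^2}n\Big|;\mathcal E\Big]\le\frac1nE\Big[\sum_j|\lambda_j^{-1}-1|;\mathcal E\Big]\le\sqrt{(\tau-k/n)\,\tau}+o(1).$$

Now $\tau\le2\alpha$ and $\tau-k/n\le2\alpha^2$, and $U_1$ is independent of $\mathcal E$. Therefore

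$$\frac1nE\big||U_1|^2-k\big|\le4\alpha^{3/2}+o(1).$$

The sequence of subspaces was arbitrary, so this bound is uniform over them.

For large $n$, every orthogonal projection is a sum of at most $3\kappa/\alpha$ projections of rank at most $\alpha n$. Every matrix $0\preceq A\preceq I$ is a convex combination of projections. Hence $\limsup\zeta_n\le12\kappa\sqrt\alpha$. Let $\alpha\to0$. □

**Proof of Corollary 1:** By (b), with probability tending to one, $\mathrm{ME}\le2K\sigma^2$ and $\mathrm{RSS}\ge cn\sigma^2/2$. By (c), $(1-\widehat{\mathrm{df}}/n)^2$ is then bounded away from zero. Dividing by it in (3) gives $\mathrm{GCV}=\mathrm{PE}+o_P(\sigma^2)$. The difference $\mathrm{PE}-\mathrm{ME}$ is the same for all candidates. □

**Proof of Theorem 3:** The listed products are orthonormal, so $Z=X$.

We first show, by induction on $k$, that a linear combination $f$ of products of order at most $k$ satisfies $\|f\|_{L^4}^2\le C_k\|f\|_{L^2}^2$. The martingale differences of $f$ along $W_1,W_2,\dots$ have the form $D_j=\sum_lf_{jl}(W_j)g_{jl}$. Each $g_{jl}$ has order at most $k-1$ in the earlier factors. Hence

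$$\|D_j\|_{L^4}^2\le\ell B^{1/2}C_{k-1}\|D_j\|_{L^2}^2 .$$

Burkholder's and Minkowski's inequalities give $\|f-Ef\|_{L^4}^2\le C\sum_j\|D_j\|_{L^4}^2$, which completes the induction. This proves the condition on $Z$ in (U). By Minkowski's inequality, it also gives $E|AZ|^4\le C(E|AZ|^2)^2$ for every matrix $A$.

Let $0\preceq A\preceq I$, and let $P_j$ be the projection on the coordinates involving factor $j$. The vector $Z-P_jZ$ does not depend on $W_j$, and

$$Z'AZ-(Z-P_jZ)'A(Z-P_jZ)=2(P_jZ)'(P_jAZ)-(P_jZ)'A(P_jZ).$$

Since $E|P_jZ|^2=p_j$ and $E|P_jAZ|^2\le p_j$, the right side has second moment at most $Cp_j^2$. The Efron–Stein inequality gives

$$\operatorname{Var}(Z'AZ)\le C\sum_jp_j^2\le Ck_0\,p\max_jp_j .$$

This proves sufficiency.

For necessity, pair each of the $p_j/\ell_j$ features containing $f_{j1}(W_j)$ with the feature obtained by removing that contrast. The partner exists because $\mathcal H$ is closed under subsets, and the pairs are disjoint. The sum of the products of the pairs is a quadratic form whose matrix has trace zero and norm $1/2$.

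This form equals $f_{j1}(W_j)$ times an independent sum of squares with mean $p_j/\ell_j$. Hölder's inequality gives $E|f_{j1}(W_j)|\ge B^{-1/2}$. The matrix is a difference of two matrices between $0$ and $I$, so $2n\zeta_n\ge B^{-1/2}p_j/\ell$. □

**Proof of Theorem 4:** We may assume $\Sigma=I$. Let $\mathbf Z$ be the design matrix. We use two facts about an $N\times p$ standard Gaussian matrix $\mathbf Z^*$ and a closed convex cone $\mathcal C$.

- With probability at least $1-e^{-t^2/2}$, every unit $h\in\mathcal C$ satisfies $|\mathbf Z^*h|\ge\sqrt{N-1}-\sqrt{\delta(\mathcal C)}-t$ (Gordon, 1988).
- The probability that $\mathcal C\cap\ker\mathbf Z^*\ne\{0\}$ is at most $4e^{-t^2/8}$ if $N\ge\delta(\mathcal C)+t\sqrt p$. It is at least $1-4e^{-t^2/8}$ if $N\le\delta(\mathcal C)-t\sqrt p$ (Amelunxen et al., 2014, Theorem I).

For fixed $a\ge1$, put

$$\Psi_a(\mathbf Z)=\max_{h\in\mathcal C\cap B_1}\Big\{\Gamma'h-\frac a{2n}|\mathbf Zh|^2\Big\}.$$

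Apply Theorem 2 with $e=0$, conditionally on $\Gamma$. It gives

$$E|\Psi_a(\mathbf Z)-\Psi_a(\mathbf Z^*)|\to0. \tag{13}$$

The same holds for a submatrix containing a fixed positive fraction of the rows.

*First case.* Suppose $\delta_n\le(1-2\eta)n$ for some $\eta>0$. Let $\mathbf Z_1$ consist of the first $\lceil(1-\eta)n\rceil$ rows. Gordon's bound gives $E\Psi_a(\mathbf Z_1^*)\le C/a+o(1)$, with $C$ independent of $a$. Let

$$\mathcal K=\{h\in\mathcal C\cap B_1:\ |\mathbf Z_1h|^2\le n/a^2\}.$$

Then $\sup_{\mathcal K}\Gamma'h\le\Psi_a(\mathbf Z_1)+1/(2a)$. By (13), with probability tending to one the Gaussian width of $\mathcal K$ is at most $C\sqrt n/a$. Sudakov's inequality then gives a net of $\mathcal K$ of radius $\theta=a^{-1/2}$ with at most $e^{Cn/a}$ points.

The remaining $N\ge\eta n-1$ rows are independent of $\mathcal K$. If $a$ is large, Hoeffding's inequality shows that, with probability tending to one, the average of $\chi(Z_i'u)$ over these rows is within $c_1/4$ of its mean at every net point $u$.

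The function $\chi$ is even and subadditive, and $E\chi(Z'h)\le|h|$. Applying (12) with $\mathcal V=\mathbb R^p$, we find that for every unit $h\in\mathcal K$ the average of $\chi(Z_i'h)$ over these rows is at least

$$3c_1/4-2\theta-4\theta\sqrt{p/N}-o_P(1).$$

For large fixed $a$, this exceeds $c_1/2$ with probability tending to one, and then $|\mathbf Zh|\ge c_1\sqrt N/2$. Unit vectors of $\mathcal C$ outside $\mathcal K$ satisfy $|\mathbf Zh|\ge\sqrt n/a$. This proves the first claim.

*Second case.* Suppose $\delta_n\ge(1+2\eta)n$, and let $\mathcal C'=\mathcal C\cap\ker\mathbf Z^*$. By the second Gaussian fact, with probability tending to one, $\mathcal C'$ meets the kernel of $\lfloor\eta n\rfloor$ further Gaussian rows nontrivially. Applying the same fact conditionally on $\mathcal C'$ shows that $P(\delta(\mathcal C')\ge\eta n/2)\to1$.

The value $\Psi_a(\mathbf Z^*)$ is at least the length of the projection of $\Gamma$ on $\mathcal C'$. By the Poincaré inequality, this length exceeds $\sqrt\eta/2$ with probability tending to one. By (13), $P(\Psi_a(\mathbf Z)\ge\sqrt\eta/3)\to1$.

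On that event, a maximizer $h$ satisfies $|h|\ge\sqrt\eta/(3|\Gamma|)$ and $|\mathbf Zh|^2/n\le2|\Gamma|/a$. Hence $s_n^2\le18|\Gamma|^3/(\eta a)$. Since $|\Gamma|$ is bounded in probability and $a$ is arbitrary, $s_n\to0$ in probability. □
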